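\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathbf{A}}
\newcommand{\AT}{\mathbf{A}^{\mathbf{T}}}
\newcommand{\AF}{\mathbf{A}^{\mathbf{F}}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\naf}{\mathit{not}\ }
\newcommand{\ES}{\mathit{ES}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\vol}{\mathit{vol}}
\newcommand{\down}{{\downarrow}}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}

\title{Exact Computation of Well-Founded Justification\\ and Well-Founded Domination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Well-founded justification (WFJ) and well-founded domination (WFD) make a body or an atom true when a true atom would otherwise be unfounded. Drescher and Walsh approximate both rules in linear time, with exact results on unary programs, and leave efficient exact propagation open.
We compute the closure under WFJ and WFD for every normal logic program and every conflict-free assignment that is closed under unit propagation and well-founded negation. For a program of size~$m$ this takes time $\bigO(m(1+\min\{k,w^2,w\log m\}))$. Here $k$ is the distance from a unary program and $w$ measures how far domination is from a forest order, both taken within single blocks of the dependency graph. The time is linear whenever either parameter is bounded, which includes reachability over freely chosen edges.
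We also give conditional lower bounds. Time $\bigO(m^{2-\varepsilon})$ for all programs would beat exhaustive search for circuit satisfiability by an exponential factor. For $0<\gamma\le1$, time $\bigO(m^{1+\gamma-\varepsilon})$ on inputs with $k,w\le m^\gamma$ would do the same for CNF formulas of unbounded clause width.
\end{abstract}

\section{Introduction}
An answer set solver alternates between making decisions and propagating their consequences. Besides unit propagation (UP) on the completion of the program, it uses well-founded negation (WFN), which falsifies atoms that have lost all external support~\cite{grs}. The same reasoning can be run backwards. If a set containing a true atom has one external body left, well-founded justification (WFJ) makes this body true~\cite{gs}. If all its remaining external bodies share a positive atom, well-founded domination (WFD) makes this atom true~\cite{dw}. The restrictions of the two rules to loops are called backward loop (BL) and loop domination (LD).

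Testing each candidate separately takes quadratic time. Drescher and Walsh~\cite{dw} obtain a linear-time approximation from the dominators of a flowgraph. It captures WFJ and WFD on unary programs, whose bodies have at most one positive atom. Beyond this class it can miss consequences, since a path enters a body through one positive atom whereas a derivation needs all of them. They leave the efficient computation of all consequences as an open problem.

In this paper we give an algorithm that is exact on all normal programs. On a program of size~$m$, and under the assumptions of~\cite{dw} on the assignment, it takes time
\[
\bigO\bigl(m\,(1+\min\{k,\ w^2,\ w\log m\})\bigr)
\]
(Theorem~\ref{thm:main}). The parameter $k$ counts the atoms that must be disregarded to make a block of the program unary. The parameter $w$ is the width of the part of a block on which domination fails to be a forest order. Unary programs have $k=0$, and either parameter can be constant while the other is linear in~$m$. Thus the linear bound extends to programs with arbitrarily many non-unary rules, also inside loops. The algorithm computes an ordinary dominator tree and corrects it by forward chaining, sharing the work among comparable nodes.

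We then show that the exponent of this bound is optimal for all polynomial values of the parameters, unless satisfiability of general CNF formulas can be decided exponentially faster than by exhaustive search. A strongly subquadratic algorithm for all programs, for any one of the four rules, would give such a speed-up even for arbitrary Boolean circuits.

\section{Preliminaries}
A \emph{(normal) logic program}~$\Pi$ is a finite set of rules $p\leftarrow\beta$. The head $p$ is an atom, and the \emph{body}~$\beta$ is a set of atoms and default-negated atoms. We write $\beta^+$ and $\beta^-$ for the atoms occurring in~$\beta$ without and with negation. The \emph{size}~$m$ of~$\Pi$ is its number of atom occurrences. A \emph{free choice} of an atom~$p$ consists of the rules $p\leftarrow\naf p'$ and $p'\leftarrow\naf p$, where $p'$ occurs nowhere else.

The \emph{dependency graph} has the atoms and bodies of~$\Pi$ as nodes, an arc $(\beta,p)$ for every rule $p\leftarrow\beta$, and an arc $(q,\beta)$ for every $q\in\beta^+$. A \emph{loop} is a non-empty set~$L$ of atoms each of which reaches every other by a path whose atoms lie in~$L$. A program is \emph{tight} if its dependency graph is acyclic, and \emph{unary} if $|\beta^+|\le1$ for every body. It is \emph{component-unary} if every body has at most one positive atom in its own strongly connected component.

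An \emph{assignment}~$\A$ is a set of literals $\T x$ and $\F x$, where $x$ is an atom or a body. We denote its true and false members by $\AT$ and~$\AF$. The set $\ES(U)$ of \emph{external bodies} of a set~$U$ of atoms consists of the bodies of all rules $p\leftarrow\beta$ with $p\in U$ and $\beta^+\cap U=\emptyset$. We call $\A$ \emph{admissible} if it is
\begin{itemize}
\item \emph{conflict-free}: $\AT\cap\AF=\emptyset$;
\item \emph{body-saturated}: $\beta\in\AF$ whenever $\beta^+$ meets $\AF$ or $\beta^-$ meets $\AT$; and
\item \emph{unfounded-free}: $U\subseteq\AF$ whenever $\ES(U)\subseteq\AF$.
\end{itemize}
Every conflict-free fixpoint of UP and WFN is admissible.

Let $U$ be a set of atoms that meets~$\AT$. If $\ES(U)\setminus\AF=\{\beta\}$, then WFJ \emph{infers}~$\T\beta$. If $p\in\beta^+$ for all $\beta\in\ES(U)\setminus\AF$, then WFD infers~$\T p$. For BL and LD, respectively, $U$ must in addition be a loop. Our task is to compute $\cl(\A)$, the least superset of~$\A$ that is closed under WFJ and WFD.

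Our algorithms are deterministic and run on a word RAM. A \emph{flowgraph} is a directed graph with a source that reaches every node. In its \emph{dominator tree}, $x$ is an ancestor of~$v$ exactly if all paths from the source to~$v$ contain~$x$. This tree can be computed in linear time~\cite{bgkrtw}. The \emph{width} of a partial order is the largest size of an antichain. By Dilworth's theorem~\cite{dilworth}, a finite order of width~$w$ can be partitioned into $w$ chains.

\section{Dominators in the Support Graph}\label{sec:dom}
We first describe $\cl(\A)$ by a notion of domination in which derivations take the place of paths.

\begin{definition}
An \emph{AND/OR graph} $H=(V,E)$ is a directed graph without self-loops in which every node is an AND node or an OR node. A \emph{derivation} is a sequence of distinct nodes in which every AND node comes after all of its predecessors, and every OR node after at least one. $H$ is \emph{founded} if every node occurs in a derivation.
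For $Y\subseteq V$, let $R(Y)$ be the set of nodes that occur in a derivation avoiding~$Y$, and let $R(x)=R(\{x\})$. A node $x$ \emph{dominates}~$v$, written $x\preceq v$, if $v\notin R(x)$.
\end{definition}
We write $x\prec v$ if also $x\ne v$. Let $\down X$ be the set of nodes dominating some member of~$X$, and let $|H|=|V|+|E|$.

A prefix of a derivation is a derivation. So is the concatenation of two derivations, with repetitions dropped. Hence $R(Y)$ is the node set of a single derivation. In particular, a founded graph has a derivation~$\pi$ of all its nodes, which forward chaining finds in linear time~\cite{dg}. We fix~$\pi$ throughout.

\begin{lemma}\label{lem:order}
In a founded graph, $\preceq$ is a partial order and $\pi$ is a linear extension of it. If $x\prec z$, then $z$ has a predecessor. Moreover, $x$ dominates all predecessors of~$z$ if $z$ is an OR node, and at least one if $z$ is an AND node.
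\end{lemma}
\begin{proof}
The relation $x\preceq v$ says that every derivation containing~$v$ contains~$x$, so it is reflexive and transitive. The prefix of~$\pi$ ending in~$v$ contains every dominator of~$v$. This gives antisymmetry and the claim about~$\pi$. If one of the remaining claims failed, $z$ could be appended to a derivation of~$R(x)$.
\qed\end{proof}

The \emph{support graph} of $\Pi$ and~$\A$ is the dependency graph without the nodes in~$\AF$. Its bodies are AND nodes and its atoms are OR nodes. It has size~$\bigO(m)$.

\begin{lemma}\label{lem:char}
Let $\A$ be admissible and let $X$ be its set of true atoms. The support graph is founded. WFJ infers $\T\beta$ if and only if $\beta\prec t$ for some $t\in X$, and WFD infers $\T p$ if and only if $p\prec t$ for some $t\in X$. Furthermore, $\cl(\A)=\A\cup\{\T x\mid x\in\down X\}$.
\end{lemma}
\begin{proof}
By body-saturation, the predecessors of a non-false body~$\beta$ are exactly the atoms in~$\beta^+$. Let $U$ be the set of non-false atoms that occur in no derivation. A non-false external body of~$U$ would be derivable, and so would its head in~$U$. Thus $\ES(U)\subseteq\AF$, and $U=\emptyset$ since $\A$ is unfounded-free. So the graph is founded.

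Let $U$ be any set of atoms, let $t\in U\cap X$, and consider a derivation ending in~$t$. Its first atom from~$U$ is preceded by a member of $\ES(U)\setminus\AF$, and by all positive atoms of that body. Hence whatever WFJ or WFD infers from~$U$ strictly dominates~$t$.

Conversely, let $x\prec t$ with $t\in X$, and let $U_x$ be the set of atoms strictly dominated by~$x$. Consider $\beta\in\ES(U_x)\setminus\AF$. It is a predecessor of an atom in~$U_x$, so $x\preceq\beta$ by Lemma~\ref{lem:order}. By the same lemma, $x=\beta$ or $x$ dominates an atom of~$\beta^+$. Such an atom is not in~$U_x$ and therefore equals~$x$. If $x$ is an atom, this shows that WFD infers~$\T x$. If $x$ is a body, it shows $\ES(U_x)\setminus\AF\subseteq\{x\}$. Equality holds because $t\in U_x$ is not false, so WFJ infers~$\T x$.

These arguments use only properties of~$\AF$ and the fact that true atoms are not false. They remain valid after adding inferred literals. The formula for $\cl(\A)$ follows by transitivity.
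\qed\end{proof}

\begin{example}\label{ex:run}
Take free choices of $a$ and~$b$, the assignment $\{\T r\}$, and the rules
\[
p\leftarrow a\qquad q\leftarrow b\qquad r\leftarrow p,q\qquad p\leftarrow r\qquad q\leftarrow r.
\]
The body $\{a\}$ dominates~$r$, and WFJ infers it from $U=\{p,r\}$. The flowgraph of~\cite{dw} misses this consequence, since it has paths from $b$ to $q$, $r$ and~$p$ that avoid~$\{a\}$.
\end{example}

In the example, $p$ and $q$ both dominate~$r$ although they are incomparable. No dominator tree can express this. We measure the extent of the problem in two ways. By a \emph{block} of~$H$ we mean the node set of a maximal biconnected subgraph, or of a bridge, of the underlying simple undirected graph.

\begin{definition}\label{def:par}
Let $H=(V,E)$ be founded and let $B\subseteq V$.
\begin{enumerate}
\item $k_B$ is the least size of a set $S\subseteq B$ such that every AND node in~$B$ has at most one predecessor in $B\setminus S$.
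\item A node $x\in B$ is \emph{joint in}~$B$ if there are $x',v\in B$ such that $x$ and $x'$ are incomparable and both dominate~$v$. We let $w_B$ be the width of~$\preceq$ on the nodes that are joint in~$B$.
\end{enumerate}
The \emph{unary distance}~$k$ and the \emph{join width}~$w$ of~$H$ are the maxima of $k_B$ and~$w_B$ over all blocks~$B$, and $0$ if there is no block. For a program and an admissible assignment, they refer to the support graph.
\end{definition}
Clearly $k\le k_V$ and $w\le w_V$, and $k$ is at most the number of atoms. Unary programs have $k_V=0$. We have $w_V=0$ exactly if the dominators of each node form a chain.

\begin{example}
Let $n\ge2$, let $a$ and $b$ be freely chosen, and let $\A=\emptyset$. Take the rules $p_0\leftarrow a$ and $q_0\leftarrow b$, together with $p_{i+1}\leftarrow p_i,q_i$ and $q_{i+1}\leftarrow p_i,q_i$ for all $i$ modulo~$n$. This program has $k=n$ and $w=2$. In contrast, the rules $p_i\leftarrow a$ and $t\leftarrow b,p_i$ for $1\le i\le n$ give $k=1$ and $w=n+1$.
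\end{example}

\section{Correcting a Dominator Tree}\label{sec:repair}
In this section we work with a founded graph $H=(V,E)$ as a whole, and joint means joint in~$V$. Blocks are treated in the next section.

A \emph{selection}~$\mu$ picks one predecessor $\mu(v)$ for each AND node~$v$ that has any. The other arcs into AND nodes are \emph{side arcs}. Delete the side arcs and add a source with an arc to every AND node without predecessors. Every node of a derivation is then reached from the source through nodes of that derivation. So we obtain a flowgraph~$G_\mu$. Let $D_x$ be the set of nodes in the subtree of $x\in V$ in its dominator tree. By the same observation, $D_x\subseteq V\setminus R(x)$.

We call $x$ \emph{deficient} if this inclusion is strict. For all other nodes the tree is correct. Errors are caused by side arcs $(u,v)$ with $u\not\preceq\mu(v)$, which we call \emph{essential}.

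\begin{lemma}\label{lem:def}
If $x$ is deficient, then there is an essential arc $(u,v)$ with $x\preceq u$ and $x\not\preceq\mu(v)$.
\end{lemma}
\begin{proof}
Some node outside $R(x)$ is reached in~$G_\mu$ by a path from the source that avoids~$x$. Let $v$ be the first node of $V\setminus R(x)$ on this path, so $x\prec v$. By Lemma~\ref{lem:order}, $v$ has predecessors in~$H$. Hence the preceding node on the path is not the source, and it lies in~$R(x)$. By the same lemma, $v$ is an AND node and has a predecessor $u$ with $x\preceq u$. The preceding node is~$\mu(v)$, so $x\not\preceq\mu(v)$, and $u\not\preceq\mu(v)$ by transitivity.
\qed\end{proof}

The lemma does not yet locate the deficient nodes, because it refers to the unknown order~$\preceq$. In Example~\ref{ex:run} with $\mu(\{p,q\})=q$, the node $\{a\}$ is deficient although no side arc starts in its subtree. We therefore search along certain paths.

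Extend $\mu$ to OR nodes by letting $\mu(v)$ be a predecessor that comes before~$v$ in~$\pi$. This does not change~$G_\mu$. The \emph{trace} of a node~$y$ is the path $\ldots,\mu(\mu(y)),\mu(y),y$ that starts at a node without predecessors. It is increasing in~$\pi$.

\begin{lemma}\label{lem:trace}
Let $S\subseteq V$ contain $u$ for every essential arc $(u,v)$. Let $x$ be deficient, and let $y$ be the first node of~$S$ in~$\pi$ with $x\preceq y$.
\begin{enumerate}
\item[(a)] The node $x$ lies on the trace of~$y$ and dominates all later nodes of this trace.
\item[(b)] If $S$ also contains $\mu(v)$ for every essential arc $(u,v)$, then every $y'\in S$ with $y'\prec y$ dominates~$x$.
\end{enumerate}
\end{lemma}
\begin{proof}
The node $y$ exists by Lemma~\ref{lem:def}.

(a) Let $z$ be on the trace with $x\prec z$. We show $x\preceq\mu(z)$. For an OR node this is Lemma~\ref{lem:order}. For an AND node, $x$ dominates some predecessor~$u$. As $u$ comes before~$y$ in~$\pi$, we have $u\notin S$. So $(u,z)$ is not essential, and $x\preceq u\preceq\mu(z)$. Walking back from~$y$, we therefore stay among nodes dominated by~$x$ until we meet~$x$. We do meet it, because the first node of the trace has no strict dominator.

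(b) We walk back from $y$ to~$x$ again. Suppose that $z$ is on the trace, $x\prec z$ and $y'\preceq z$. The choice of~$y$ gives $x\not\preceq y'$, so $z\ne y'$. If $z$ is an OR node, then $y'\preceq\mu(z)$ by Lemma~\ref{lem:order}. Let $z$ be an AND node. The node $\mu(z)$ is dominated by~$x$ and comes before~$y$, so $\mu(z)\notin S$. Thus no essential arc enters~$z$, and all predecessors of~$z$ dominate~$\mu(z)$. Since $y'$ dominates one of them, $y'\preceq\mu(z)$. By induction, $y'\preceq x$.
\qed\end{proof}

Next we show that one run of forward chaining can test a whole trace. Let $Z$ be the node set of a derivation. A node outside~$Z$ is \emph{ready} if it can be appended to the derivation. The \emph{state} of~$Z$ is an array that stores, for each node, whether it is in~$Z$ and how many of its predecessors are. Let $\vol(Z)\le|H|$ be the number of nodes in~$Z$ plus the sum of their out-degrees. If $Z$ is disjoint from~$Y$, then inserting ready nodes outside~$Y$ for as long as possible turns $Z$ into~$R(Y)$.

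A \emph{sweep} from~$Z$ along distinct nodes $p_1,\dots,p_l\notin Z$ has $l$ rounds. Round~$i$ inserts ready nodes outside $\{p_i,\dots,p_l\}$ for as long as possible. If afterwards none of $p_{i+1},\dots,p_l$ is ready, it \emph{records} the current set for~$p_i$. A record is a pointer into the sequence of insertions, so no set is copied.

\begin{lemma}\label{lem:sweep}
A set recorded for $p_i$ equals $R(p_i)$, and a set is recorded for every $p_i$ that dominates $p_{i+1},\dots,p_l$. The sweep ends in $R(p_l)$. Given the state of~$Z$ and its ready nodes, it takes $\bigO(l+\vol(R(p_l))-\vol(Z))$ steps.
\end{lemma}
\begin{proof}
The set after round~$i$ is $R(\{p_i,\dots,p_l\})$. If it is recorded, then no node other than $p_i$ is ready, so it equals~$R(p_i)$. If it is not recorded, then some $p_j$ with $j>i$ can be appended to a derivation avoiding~$p_i$, so $p_i\not\preceq p_j$.

An insertion updates the counters of the successors and detects those that become ready. Every ready node is eventually inserted or equals~$p_l$. To decide in constant time whether to record, we keep the largest index~$j$ for which $p_j$ has become ready.
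\qed\end{proof}

We start sweeps only from $\emptyset$ or from a set~$R(y)$. The ready nodes are the nodes without predecessors in the first case, and $y$ alone in the second.

Lemma~\ref{lem:trace}(a) tells us where to sweep. Lemma~\ref{lem:trace}(b) allows a sweep to resume where an earlier one has ended, without passing over a deficient node. We now combine the two. A \emph{query} consists of a set $X\subseteq V$ and a list~$P$ of node pairs. It asks for $\down X$ and for the pairs $(x,v)\in P$ with $x\preceq v$.

\begin{theorem}\label{thm:graph}
A query on a founded AND/OR graph $H=(V,E)$ can be answered in time
\[
\bigO\bigl(|P|+|H|\,(1+\min\{k_V,\ w_V^2,\ w_V\log|H|\})\bigr).
\]
The values of $k_V$ and $w_V$ need not be known.
\end{theorem}
\begin{proof}
It suffices to choose a selection, compute the dominator tree of~$G_\mu$, and perform sweeps that record a set for every deficient node. Indeed, a node~$x$ without a record dominates exactly~$D_x$. All such nodes are handled in time $\bigO(|H|+|P|)$ by ancestor tests and one pass over the tree.

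For the other nodes, arrange all insertions in a tree rooted at~$\emptyset$, in which each sweep is a path attached to the set from which it started. Traverse this tree depth-first, maintaining the characteristic vector of the current set and the size of its intersection with~$X$. On first reaching a record for~$x$, test whether $X\subseteq R(x)$ and answer the pairs $(x,v)\in P$. This adds time linear in $|H|$, $|P|$ and the number of steps of the sweeps.

We give three procedures, one for each term of the minimum. Running them in lockstep until one finishes proves the theorem.

\smallskip\noindent\emph{The bound $k_V$.}
Start with $S=\emptyset$ and scan the AND nodes. As long as the current one has two predecessors outside~$S$, add both to~$S$. This takes linear time. The added pairs are disjoint, and a set as in Definition~\ref{def:par} meets each of them, so $|S|\le2k_V$. Let $\mu$ select the predecessor outside~$S$ whenever there is one. Then all side arcs start in~$S$. For each $y\in S$, sweep from~$\emptyset$ along the trace of~$y$. By Lemmas~\ref{lem:trace}(a) and~\ref{lem:sweep}, every deficient node receives a record. The sweeps take time $\bigO(k_V|H|)$.

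\smallskip\noindent\emph{The common part of the other two procedures.}
For each AND node, let $\mu$ select the predecessor that is last in~$\pi$. Call a side arc $(u,v)$ \emph{suspect} if $v\notin D_u$. Suspect arcs can be listed in linear time. Every essential arc is suspect: $\mu(v)$ is the only predecessor of~$v$ in~$G_\mu$, so $v\in D_u$ implies $\mu(v)\in D_u$ and hence $u\preceq\mu(v)$. Define the set of \emph{keys} as
\[
S=\{u\mid(u,v)\text{ is suspect}\}\ \cup\ \{\mu(v)\mid(u,v)\text{ is essential}\}.
\]

We claim that all keys are joint. If $(u,v)$ is essential, then $u\not\preceq\mu(v)$, and $\mu(v)\not\preceq u$ because $u$ comes first in~$\pi$. Both nodes dominate~$v$, so $\mu(v)$ is joint. If $(u,v)$ is suspect, then $u$ is deficient, since $u\prec v$. Lemma~\ref{lem:def} gives a side arc $(u',v')$ with $u\preceq u'$ and $u\not\preceq\mu(v')$. As $u$ is not after~$u'$ in~$\pi$, it comes before~$\mu(v')$. So $u$ and $\mu(v')$ are incomparable, and both dominate~$v'$. This proves the claim, and $S$ has width at most~$w_V$. If there is no suspect arc, no node is deficient and we stop. From now on $w_V\ge1$.

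We go through the nodes in the order~$\pi$ and compute $R(y)$ for each key~$y$. Keys can be recognised on the way. For a suspect arc $(u,v)$ with $\mu(v)=y$, the node $u$ is an earlier key, and the arc is essential exactly if $y\in R(u)$. This needs one membership test per suspect arc.

Let $\bot$ be a new symbol with $R(\bot)=\emptyset$. For a key~$y$ we choose a \emph{base}~$y'$, which is either $\bot$ or a key with $y'\prec y$. We sweep from $R(y')$ along the longest suffix of the trace of~$y$ that is disjoint from~$R(y')$, found by walking back from~$y$.

Any choice of bases is correct. To see this, let $x$ be deficient and take $y$ as in Lemma~\ref{lem:trace}. The base of~$y$ is $\bot$ or dominates~$x$. So the part of the trace from $x$ to~$y$ is disjoint from~$R(y')$, and $x$ receives a record by Lemma~\ref{lem:sweep}.

All nodes of the suffix except~$y$ come before~$y$ in~$\pi$, and so belong to $R(y)\setminus R(y')$. Hence the sweep takes $\bigO(1+\Delta_y)$ steps, where
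\[
\Delta_y=\vol(R(y))-\vol(R(y')).
\]
It remains to choose the bases and to make their states available.

\smallskip\noindent\emph{The bound $w_V^2$.}
We partition the keys into chains as they arrive, by the strategy of Felsner~\cite{felsner} in the form given by Agarwal and Garg~\cite{ag}. The chains are kept in groups $\Gamma_1,\Gamma_2,\dots$, initially empty. The invariant is that $|\Gamma_i|\le i$ and that the top elements of the chains in each group form an antichain.

For a new key~$y$, take the least $i$ such that $|\Gamma_i|<i$ or the top of some chain in~$\Gamma_i$ dominates~$y$. Append $y$ to such a chain~$C$ if there is one. Otherwise add a new chain $C=\{y\}$ to~$\Gamma_i$. If $i>1$, replace $(\Gamma_{i-1},\Gamma_i)$ by $(\Gamma_i\setminus\{C\},\ \Gamma_{i-1}\cup\{C\})$. By the choice of~$i$, the old group $\Gamma_{i-1}$ has $i-1$ tops, none of which dominates~$y$. They come before~$y$ in~$\pi$, so together with~$y$ they form an antichain. Thus the invariant is preserved and $i\le w_V$. There are at most $w_V(w_V+1)/2$ chains.

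The base of~$y$ is the previous top of~$C$, or $\bot$ if $C$ is new. Each chain has one state, which is updated in place and also stores insertion times. A membership test in $R(u)$ for an earlier key~$u$ then takes constant time, and finding $C$ takes time $\bigO(w_V^2)$. Along each chain the values $\Delta_y$ add up to at most~$|H|$. The total time is $\bigO(w_V^2|H|)$.

\smallskip\noindent\emph{The bound $w_V\log|H|$.}
Among all possible bases~$y'$ of~$y$, choose one that maximises $\vol(R(y'))$. For the analysis only, partition $S$ into at most $w_V$ chains by Dilworth's theorem. The element below~$y$ in its chain, or $\bot$ if there is none, is a possible base. With these bases the values $\Delta_y$ would add up to at most $|H|$ per chain. Our choice is at least as good for each key, so
\begin{equation}\label{eq:sum}
\sum_{y\in S}\Delta_y\le w_V|H|.
\end{equation}
A state may now be resumed several times. We therefore store states in balanced binary trees with path copying~\cite{dsst}. All earlier versions remain available, and reading or writing an entry takes time $\bigO(\log|H|)$.

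Finally, we show how to find the best base. The keys processed so far form a tree rooted at~$\bot$, with bases as parents. For each node~$v$, keep the list $L(v)$ of keys whose sweep has inserted~$v$. For a processed key~$z$, we have $y\in R(z)$ exactly if $z$ lies in the subtree of a member of~$L(y)$. These subtrees are disjoint, and the possible bases of~$y$ are the elements outside them.

Represent the tree by its sequence of opening and closing brackets, and give both brackets of~$z$ the weight $\vol(R(z))$. Store this sequence in a balanced search tree with subtree sizes and maximum weights. A new leaf is added by inserting two brackets next to the opening bracket of its parent. The subtrees to be excluded are $|L(y)|$ intervals. We sort them by position and take the maximum weight over the gaps, in time $\bigO((1+|L(y)|)\log|H|)$. Each list entry stems from an insertion, so the lists have total length at most $w_V|H|$ by~\eqref{eq:sum}. The total time is $\bigO(w_V|H|\log|H|)$.
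\qed\end{proof}

\section{Propagating WFJ and WFD Exactly}\label{sec:main}
Many encodings attach a private condition to each rule, such as the presence of an edge. This can make $k_V$ and $w_V$ large although the conditions do not interact. We remove this cost by treating each block separately.

We use the following standard facts. Every arc lies in exactly one block. The incidence graph between nodes and blocks is a forest, which can be computed in linear time~\cite{ht}. For a block~$B$, each connected component of $H-B$ is adjacent to at most one node of~$B$.

An OR node $p\in B$ is a \emph{seed} of~$B$ if it has a predecessor $u\notin B$ with $p\not\preceq u$. Let $H_B$ be the subgraph induced by~$B$, with every seed turned into an AND node without predecessors.

\begin{lemma}\label{lem:block}
Let $H$ be founded.
\begin{enumerate}
\item[(a)] Each $H_B$ is founded, and its domination order is the restriction of~$\preceq$ to~$B$.
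\item[(b)] If $x\prec v$, then $x$ and $v$ are joined by a path in the incidence forest. The nodes $x=c_0,c_1,\dots,c_j=v$ of~$H$ on this path satisfy $c_0\prec c_1\prec\dots\prec c_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
We repeatedly use one observation. If a derivation avoids all neighbours of a node set~$C$ that lie outside~$C$, then its restriction to~$C$ is a derivation.

(a) A derivation of~$H$ restricts to a derivation of~$H_B$. Indeed, if an OR node of~$B$ comes after a predecessor outside~$B$, it does not dominate this predecessor and is a seed. Thus $H_B$ is founded, and for $x\in B$ every node of $R(x)\cap B$ is derivable in~$H_B$ without~$x$.

For the converse, let $u\notin B$ be a predecessor of $c\in B$ with $c\not\preceq u$. Take a derivation of~$u$ that avoids~$c$, and restrict it to the component of~$u$ in $H-B$. This shows $u\in R(B)$. So every seed has a predecessor in~$R(B)$. Likewise, all outside predecessors of an AND node of~$H$ in~$B$ belong to~$R(B)$, since an AND node dominates none of its predecessors. Hence a derivation of~$H_B$ becomes one of~$H$ when we prefix it with a derivation of~$R(B)$. This adds no node of~$B$.

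(b) Restricting $\pi$ to the connected component of~$v$ shows that $x$ lies in this component. Suppose that $j\ge2$. Then $c=c_1$ separates $x$ from~$v$. Let $C$ be the component of~$v$ in $H-c$. A derivation of~$v$ avoiding~$c$ would restrict to one inside~$C$, which avoids~$x$. Hence $c\prec v$. A derivation of~$c$ avoiding~$x$ could be extended by the missing nodes of~$C$ in the order~$\pi$. It would then contain~$v$ and still avoid~$x$. Hence $x\prec c$. The claim follows by induction on~$j$.
\qed\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $\Pi$ be a normal logic program of size~$m$ and let $\A$ be an admissible assignment, with unary distance~$k$ and join width~$w$. Then $\cl(\A)$ can be computed, without knowledge of $k$ or~$w$, in time
\[
\bigO\bigl(m\,(1+\min\{k,\ w^2,\ w\log m\})\bigr).
\]
The same bound holds for computing $\down X$ in any founded AND/OR graph of size~$m$.
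\end{theorem}
\begin{proof}
By Lemma~\ref{lem:char}, it suffices to prove the second statement. We make three queries on each graph~$H_B$. By Lemma~\ref{lem:block}(a), Theorem~\ref{thm:graph} applies to~$H_B$ with the parameters $k_B\le k$ and $w_B\le w$. The blocks have total size $\bigO(m)$, which gives the time bound.

The first query serves to find the seeds. For each OR node~$p$, fix a predecessor that comes earlier in~$\pi$, and let $h(p)$ be the block of the corresponding arc. Then $p$ is a seed of every other block that contains it. It is a seed of~$h(p)$ exactly if another block has an arc $(u,p)$ with $p\not\preceq u$.

Direct the edge between $p$ and $h(p)$ in the incidence forest towards~$h(p)$, and all other edges from blocks to nodes. A directed forest is acyclic, so we can process the blocks in topological order. Then $h(p)$ comes after all other blocks containing~$p$. On reaching~$B$, we query $H_B$ with the pairs $(p,u)$ for all arcs $(u,p)$ of~$H$ within~$B$. By induction, the seeds of each block are known when it is reached.

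Now root each tree of the forest and mark the nodes of~$X$. Visit all blocks by decreasing depth, and then again by increasing depth. At each visit to~$B$, use one query to mark all nodes of~$B$ that dominate a marked node of~$B$. By transitivity, only nodes of $\down X$ are marked. Conversely, let $x\prec v\in X$. The forest path from $v$ to~$x$ first ascends and then descends. So its blocks occur in this order within our sequence of visits. By Lemma~\ref{lem:block}(b), all its nodes are marked, including~$x$.
\qed\end{proof}

The time is linear on every class of inputs with bounded~$k$ or bounded~$w$. In particular, it is linear whenever the domination order can be represented by a tree at all. For a program with $n$ atoms it is always $\bigO(nm)$.

We apply the theorem to the encoding of reachability studied in~\cite{dw}. For each possible start node~$v$ and each possible edge $(u,v)$, respectively, it has the rules
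\[
\mathit{reached}(v)\leftarrow\mathit{start}(v)\qquad\qquad
\mathit{reached}(v)\leftarrow\mathit{reached}(u),\ \mathit{edge}(u,v).
\]
The guarantee for WFJ and WFD given there requires the graph to be fixed. We can let it vary.

\begin{corollary}
For this encoding with free choices of all edge and start atoms, $\cl(\A)$ can be computed in linear time for every admissible assignment~$\A$.
\end{corollary}
\begin{proof}
In the support graph, the arc from $\mathit{edge}(u,v)$ to $\{\mathit{reached}(u),\mathit{edge}(u,v)\}$ is a bridge whenever it is present. So no body has two predecessors in one block, and $k=0$.
\qed\end{proof}

If only BL is required, we can disregard more of the program. Let $H'$ be the support graph without those arcs $(q,\beta)$ that join different strongly connected components of the dependency graph. Derivations of the support graph are derivations of~$H'$, so $H'$ is founded.

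\begin{corollary}
Let $\A$ be admissible. A subset of $\cl(\A)$ containing all literals inferred by BL can be computed within the bound of Theorem~\ref{thm:main}, with $k$ and $w$ taken in~$H'$.
\end{corollary}
\begin{proof}
Compute the dominators of the true atoms in~$H'$. They are dominators in the support graph as well, so their literals belong to $\cl(\A)$. Suppose that BL infers $\T\beta$ from a loop~$L$ with a true atom~$t$. In a derivation of~$t$ in~$H'$, the first atom from~$L$ comes after one of its bodies~$\beta'$. If $\beta'$ had a positive atom $q\in L$, then $q$ and $\beta'$ would be strongly connected. The arc $(q,\beta')$ would be in~$H'$, and $q$ would come earlier still. So $\beta'\in\ES(L)\setminus\AF=\{\beta\}$, and $\beta$ dominates~$t$ in~$H'$.
\qed\end{proof}
Component-unary programs have $k=0$ in~$H'$. This case recovers the linear-time result of~\cite{dw} for~BL.

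\section{Limits of Efficient Propagation}\label{sec:lower}
We now ask whether the dependence on the parameters can be avoided. Our reductions start from circuits and from CNF formulas of unbounded clause width. For neither are we aware of a satisfiability algorithm with running time $2^{(1-\delta)\nu}s^{\bigO(1)}$, where $\nu$ is the number of variables, $s$ is the size and $\delta>0$ is fixed. The subexponential algorithms for fixed clause width found in 2026 do not give such a bound; see the discussion in~\cite{wx}.

\begin{theorem}\label{thm:circuit}
Fix $0<\varepsilon\le1$ and one of the rules WFJ, WFD, BL and LD. Suppose that one can decide in time $\bigO(m^{2-\varepsilon})$ whether the rule infers any literal, given a program with at most two positive atoms per body and an admissible assignment of the form $\{\T t\}$. Then satisfiability of Boolean circuits with $\nu$ inputs and $s\ge\nu$ gates of fan-in at most two can be decided in time $\bigO(s^2\,2^{(1-\varepsilon/2)\nu})$. For WFJ and WFD, an algorithm for tight programs suffices.
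\end{theorem}
\begin{proof}
Let $C$ be the circuit and let $\kappa=\lceil\nu/2\rceil$. Write its input as $(a,z)$ with $a\in\{0,1\}^\kappa$. Let $\lambda(a)$ consist of the $2\kappa$ bits $\lambda_{i,b}$, for $1\le i\le\kappa$ and $b\in\{0,1\}$, where $\lambda_{i,b}=1$ exactly if $a_i=b$.

Take the conjunction of the circuits $\neg C(\cdot,z)$ over all~$z$. Remove negations by computing each gate together with its complement. Replace the constants $1$ and~$0$ by $\lambda_{1,0}\vee\lambda_{1,1}$ and $\lambda_{1,0}\wedge\lambda_{1,1}$. This yields a circuit~$M$ of $\bigO(s2^{\nu-\kappa})$ binary AND and OR gates such that
\[
M(\lambda(a))=0\quad\text{if and only if}\quad C(a,z)=1\text{ for some }z.
\]

The program has a free choice of an atom $x_a$ for each~$a$. An atom $\ell_{i,b}$ is defined as the conjunction of all $x_a$ with $a_i\ne b$, through a binary tree of auxiliary atoms. We add two copies of~$M$, which share the atoms $\ell_{i,b}$ as inputs and have separate atoms for their gates. An AND gate gives a rule $g\leftarrow g',g''$, and an OR gate gives the rules $g\leftarrow g'$ and $g\leftarrow g''$. Finally, we add $t\leftarrow o_1$ and $t\leftarrow o_2$ for the two output gates. The program is tight and has size $m=\bigO(s2^{\nu/2})$. Every atom is derivable, so every non-empty set of atoms has an external body. As $t$ does not occur negated, $\{\T t\}$ is admissible.

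We have $\ell_{i,b}\in R(x_a)$ exactly if $a_i=b$. By induction, a gate atom is in $R(x_a)$ exactly if the gate has value~$1$ on~$\lambda(a)$. Hence $x_a\prec t$ if and only if $C(a,\cdot)$ is satisfiable. The body $\beta_a=\{\naf x_a'\}$ is the only predecessor of~$x_a$ and has no other successor. So $\beta_a\prec t$ is equivalent to $x_a\prec t$.

Each copy of~$M$ yields a derivation of~$t$. The nodes other than~$t$ that both derivations need are bodies~$\beta_a$, atoms~$x_a$, nodes of the conjunction trees, and bodies consisting of atoms~$\ell_{i,b}$ only. Each of these is some $\beta_a$ or is dominated by some~$x_a$. Therefore $t$ has a strict dominator only if some $x_a$ is one. By Lemma~\ref{lem:char}, each of WFJ and WFD infers a literal if and only if $C$ is satisfiable. The time bound follows.

For BL and LD, let $Q$ be the set of all atoms except $t$ and the~$x_a'$. Add a free choice of a new atom~$e$ and the rules $q\leftarrow t,\naf e$ for all $q\in Q$. The assignment stays admissible. The body of these rules comes after~$t$ in every derivation, so the dominators of~$t$ do not change. In particular, nothing is inferred if $C$ is unsatisfiable.

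Otherwise let $x_a\prec t$, and let $x$ be $\beta_a$ or~$x_a$. Take the set $U_x\subseteq Q\cup\{t\}$ from the proof of Lemma~\ref{lem:char}, for the extended program. Let $L$ consist of the atoms of~$U_x$ that reach~$t$ by a path whose atoms lie in~$U_x$. By the new rules, $L$ is a loop containing~$t$. If a rule with head in~$L$ has a positive body atom in~$U_x$, then this atom is in~$L$. Thus $\emptyset\ne\ES(L)\subseteq\ES(U_x)$. It follows that BL infers $\T\beta_a$ and LD infers~$\T x_a$.
\qed\end{proof}

So a second positive atom per body already brings the full difficulty of the problem. The next theorem treats smaller values of the parameters. For $k,w\le m^\gamma$, Theorem~\ref{thm:main} gives the running time $\bigO(m^{1+\gamma})$.

\begin{theorem}\label{thm:cnf}
Fix $0<\varepsilon\le\gamma\le1$ and one of the rules WFJ, WFD and LD. Suppose that the new literals inferred by the rule can be computed in time $\bigO(m^{1+\gamma-\varepsilon})$ for all component-unary programs and admissible assignments with $k,w\le m^\gamma$. Then satisfiability of CNF formulas with $\nu$ variables and length $s\ge\nu$ can be decided in time $2^{(1-\varepsilon/(1+\gamma))\nu}s^{\bigO(1)}$.
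\end{theorem}
\begin{proof}
Put $N=2^{\nu/(1+\gamma)}$ and $\kappa=\lceil\gamma\nu/(1+\gamma)\rceil$. Let $a$ range over the assignments to the first $\kappa$ variables, and $z$ over the assignments to the others. There are at most $2N^\gamma$ of the former and at most $N$ of the latter. We may assume that no $z$ satisfies all clauses by itself, since we can check this first.

Take a free choice of each atom~$x_a$, the fact $e\leftarrow$, and the following rules for each clause~$c$:
\begin{align*}
h_c&\leftarrow\{x_a\mid a\text{ satisfies }c\},\\
t_z&\leftarrow h_c\quad\text{and}\quad h_c\leftarrow t_z,\naf e&&\text{for each $z$ that does not satisfy $c$.}
\end{align*}
No $x_a$ lies on a cycle, so the program is component-unary. Let $\A$ make $e$ and all $t_z$ true, and all bodies $\{t_z,\naf e\}$ false. Every atom is derivable in the support graph, and $\A$ is admissible.

We have $x_a\prec t_z$ exactly if $a$ satisfies every clause that $z$ does not satisfy, that is, if $(a,z)$ is a model. The same holds for the body $\{\naf x_a'\}$ in place of~$x_a$. By Lemma~\ref{lem:char}, the output for WFJ or for WFD decides satisfiability. For a model $(a,z)$, the set $\{t_z\}\cup\{h_c\mid z\text{ does not satisfy }c\}$ is a loop, and all its non-false external bodies contain~$x_a$. So LD infers~$\T x_a$. As LD is a restriction of WFD, its output decides satisfiability too.

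The program has size $\bigO(sN)$, and the set of all $x_a$ shows $k\le2^\kappa$. A joint node has a successor. The nodes with successors are covered by the chains $\{\naf x_a'\}\prec x_a$, the single bodies $\{\naf x_a\}$, the empty body, and one chain through $h_c$ and $\{h_c\}$ for each clause. Hence $k,w\le2^{\kappa+1}+s+1\le6sN^\gamma$.

Add free choices of new atoms until $m\ge(6s)^{1/\gamma}N$. This changes neither parameter. Now $k,w\le m^\gamma$ and $m=\bigO(s^{1/\gamma}N)$. The assumed algorithm takes time $N^{1+\gamma-\varepsilon}s^{\bigO(1)}$, as claimed.
\qed\end{proof}

\section{Related Work}
Gebser and Schaub~\cite{gs} formulated WFJ and BL as tableau rules, and Chen, Ji and Lin~\cite{cjl} compute the consequences of loops with at most one external support rule. The work closest to ours is that of Drescher and Walsh~\cite{dw}. They introduced WFD, LD and the use of dominators for all four rules. They give linear time for WFJ and WFD on unary programs, and a quadratic bound for WFJ in general. We know of no later improvement of these bounds.

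They also state that their flowgraph captures LD on component-unary programs. This statement needs a restriction. Take $a\leftarrow p,q$, $a\leftarrow p,r$ and $a\leftarrow a$, with free choices of $p$, $q$ and~$r$. Then LD infers $\T p$ from~$\T a$, but their flowgraph has a path to~$a$ that avoids~$p$. By Theorem~\ref{thm:cnf}, any linear-time algorithm for this case would give a faster satisfiability algorithm. Our proofs do not rely on the theorems of~\cite{dw}.

In planning, dominators of AND/OR graphs are known as landmarks. Keyder, Richter and Helmert~\cite{krh} compute them as a fixpoint of equations over node sets. Selecting one precondition per action to obtain an ordinary graph is a device of Helmert and Domshlak~\cite{hd}. Domination orders that are not forests also arise in interprocedural program analysis, where Yao~\cite{yao} studies the size of their representation.

Our sweep adapts the search for the articulation points on a given path in a directed graph, as presented in~\cite{ckrstz}. Sharing propagation among literals related by implication is the idea behind tree-based look-ahead in SAT solving~\cite{hjb}. The on-line chain partition is taken from~\cite{felsner,ag}. What we add is the localisation of the errors of a dominator tree (Lemmas~\ref{lem:def} and~\ref{lem:trace}), and the resulting bounds on the cost of correcting them.

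Our reductions split the variables in the manner of Williams~\cite{williams}. J\"arvisalo and Korhonen~\cite{jk} obtained a quadratic barrier from CNF satisfiability for the related task of detecting failed literals. Basing such barriers on models more expressive than CNF was proposed by Abboud et al.~\cite{ahvw}.

\section{Conclusions}
We have given an algorithm that computes the closure of an admissible assignment under WFJ and WFD for every normal logic program. It runs in linear time when the unary distance or the join width is bounded. For polynomial values of these parameters its exponent is optimal, unless general CNF satisfiability admits an exponential saving over exhaustive search. Under the weaker assumption that circuit satisfiability admits no such saving, no exact algorithm for all programs is strongly subquadratic. This answers the question of Drescher and Walsh, with the negative part conditional on these assumptions.

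Our bounds concern one computation of the closure. A solver would alternate it with UP and WFN, and we have not studied the total cost of this process or evaluated an implementation. It also remains open whether the factor $\min\{w^2,w\log m\}$ can be reduced to~$w$.

\end{document}
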